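# An Optimal Separable Min-Max Stackelberg Game for Non-Homothetic Fisher Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas and Greenwald showed that the equilibrium prices of a Fisher market solve a convex-concave min-max Stackelberg game when utilities are concave and homogeneous of degree one. Their game is *separable*: the leader only sets prices, and each buyer contributes a term to the value function that depends on neither the supplies nor the other buyers. We determine how well separable games can do without homogeneity. Our measure is the fraction of her optimal utility that every buyer is guaranteed when budgets are respected and the market clears. We introduce a game in which each buyer's log-utility is integrated over all budgets up to her own, and show that it is convex-concave for all continuous, concave, nondecreasing utilities that vanish at zero. We then prove a matching lower bound on every class of such utilities that contains the linear ones and is closed under scaling, sums and minima: no separable game that agrees with the original on single-good linear buyers does better. The bound also covers non-convex games, judged by their stationary points. If returns to scale are at least $1-\eta$, the optimal fraction is exactly $1-\eta e^{-\eta}$. For general concave utilities it is $1-1/e$, compared with $1/2$ for the Eisenberg–Gale program. The lower bounds limit a class of formulations and are not computational hardness results.

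## 1 Introduction

A min-max Stackelberg game is a zero-sum game in which the leader moves first and may thereby restrict the follower's actions. Goktas and Greenwald (2021) call such a game **convex-concave** if the follower solves a concave problem and the leader's value function is convex. Their main application is to Fisher markets. For buyers with utilities $u_i$ and budgets $b_i$, and supplies $s$, they consider

$$
\min_{p\in\Delta}\ \max_{x_i\ge 0\,:\ p\cdot x_i\le b_i}\ \ p\cdot s+\sum_i b_i\log u_i(x_i), \tag{1}
$$

where $\Delta=\{p\ge0: p\cdot s=\sum_i b_i\}$. If every $u_i$ is concave and homogeneous of degree one, this game is convex-concave and the leader's optimal actions are competitive equilibrium prices. They name non-homogeneous utilities as a direction for future work, and suggest that non-convex-concave games could help there.

Game (1) is useful because it is separable. Each buyer's term can be evaluated from her own data and the prices, so gradient descent on the value function is a decentralized price adjustment process. We ask how close a game with this structure can come to competitive equilibrium without homogeneity. Say that prices support a **$\rho$-equilibrium** if the market can be cleared, within budgets, so that each buyer receives at least a $\rho$ fraction of the best utility she can afford.

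**Example 1.** Take a buyer with budget $1$ and $u(x)=\min\{x_1,1\}+x_2$. For $p_1<\min\{1,p_2\}$, her optimal utility is $v=1+(1-p_1)/p_2$. Her term in (1) is $\log v$, which is strictly concave in $p_1$.

The dual of the Eisenberg–Gale program uses the convex term $\max_x\{\log u(x)-p\cdot x\}$ instead, but it loses a factor of two. Suppose she is the only buyer and the supplies are $(1,\varepsilon)$ for a small $\varepsilon$. Then $(\varepsilon,1/(1+\varepsilon))$ is an optimal dual price vector. She receives utility $1+\varepsilon$, although she could afford $2-\varepsilon^2$.

Our game keeps the logarithmic objective and the coupled constraints of (1), but asks each buyer for a bundle at every budget $t\le b_i$:

$$
\min_{p\in\Delta}\ \sup_{x_i(\cdot)\ge0\,:\ p\cdot x_i(t)\le t}\ \ p\cdot s+\sum_i\int_0^{b_i}\log u_i(x_i(t))\,dt. \tag{2}
$$

For homogeneous utilities, the value functions of (1) and (2) differ by a constant. For other utilities, the integral restores convexity.

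**Example 2.** In the same price region, the buyer of Example 1 contributes $-p_1+p_2(v\log v-v+1)$ to (2). Up to a linear term, this is the perspective of a convex function, so it is convex. Its negative gradient is the bundle $(1+\log v,\ v-1-\log v)$. This bundle is affordable and has utility $v-\log v\ge(1-1/e)v$, with equality when $v=e$.

### 1.1 Contributions

We associate with each utility function $u$ an explicit index $R(u)\in[1-1/e,1]$. We show that game (2) is convex-concave, and that its optimal prices support a market-clearing allocation in which buyer $i$ spends exactly her budget and receives at least an $R(u_i)$ fraction of her optimal utility (Theorem 1). For piecewise-linear utilities, one linear program of polynomial size achieves these fractions up to a factor $1-\varepsilon$ (Proposition 2).

Our main result is a matching lower bound (Theorem 2). Let $\mathcal U$ be any class of utilities that contains the linear ones and is closed under scaling, sums and minima. Then no separable formulation guarantees more than $\inf_{u\in\mathcal U}R(u)$ on $\mathcal U$. A single game is therefore optimal for all these classes at once.

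In a separable formulation, each buyer may contribute any locally Lipschitz function of the prices of her goods. The function must ignore the supplies and the other buyers, and must agree with (1) for single-good linear buyers (Definition 2). Non-convex formulations are judged by their stationary points. In this sense, giving up convexity gains nothing.

Additive capped linear utilities already force the bound $1-1/e$ (Theorem 3). We also show that the overbuying of good 1 in Example 2 reflects a necessary cost. If bundles must be *thrifty*, i.e., cheapest for the utility they provide, then no convex separable formulation beats the Eisenberg–Gale program (Theorem 4).

**Table 1.** Fraction of optimal utility guaranteed to every buyer.

| Concave utilities | Eisenberg–Gale | Best separable formulation |
|---|---|---|
| Homogeneous of degree one | $1$ | $1$ |
| Returns to scale at least $1-\eta$ | at most $1/(1+\eta)$ | $1-\eta e^{-\eta}$ |
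| General, or capped linear | $1/2$ | $1-1/e$ |
| General, with thrifty bundles and a convex formulation | $1/2$ | $1/2$ |

### 1.2 Related Work

The convex program for homogeneous utilities is due to Eisenberg and Gale (1959) and Eisenberg (1961). Cheung, Cole and Devanur (2013) study markets whose excess demand is the negative gradient of a convex potential. Goktas, Zhao and Greenwald (2023) observe that these include all homothetic Fisher markets.

It is classical that ordinary demand is generally not a gradient field without homotheticity. This is the path dependence of consumer's surplus (Samuelson, 1942; Chipman and Moore, 1976). Our lower bound also integrates demand around a closed path of prices, and can be read as a sharp approximate form of that obstruction.

The closest work is by Garg, Tao and Végh (2025). Their Theorem 1.2 shows that, for concave utilities, an Eisenberg–Gale solution and its dual prices form a $1/2$-equilibrium. We use their notion of approximation. We improve their factor by changing the program, and determine the limit of all separable changes.

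Integrating over budgets to cancel income effects is an idea of Hildenbrand (1983), who proved that mean demand obeys the law of demand when the income density is nonincreasing. Nguyen (2026) obtains a quantitative law of demand from uniform artificial budgets. Those works average *demand*, which gives a monotone map that need not be a gradient. We average *log indirect utility*, which gives a potential. Optimizing an integrated surrogate of an objective is also the idea behind non-oblivious local search (Filmus and Ward, 2014).

Computing exact equilibria is PPAD-hard for separable piecewise-linear concave utilities (Chen and Teng, 2009; Vazirani and Yannakakis, 2011). Assuming the PCP-for-PPAD conjecture, so is computing a $\rho$-equilibrium for some constant $\rho<1$, even with capped linear utilities (Deligkas et al., 2026). Our bounds need no complexity assumption, but apply only to separable formulations. Methods based on general monotone maps, such as the one Liu, Tao and Yan (2026) use for Hylland–Zeckhauser markets, are outside their scope. We do not claim that $1-1/e$ is the best fraction attainable in polynomial time.

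## 2 Preliminaries

**Notation.** Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. We write $x^+$ and $x^-$ for the positive and negative parts of $x$, so $x=x^+-x^-$.

**Mathematical Definitions.** For a locally Lipschitz function $F$, we write $\partial F$ for the Clarke subdifferential. It is the usual subdifferential when $F$ is convex, and the gradient when $F$ is continuously differentiable. We use the following chain rule (Clarke, 1983, Chapter 2). If $p(\tau)$ is a piecewise $C^1$ path, then $F(p(\tau))$ is absolutely continuous, and for almost every $\tau$ its derivative is $\xi\cdot p'(\tau)$ for some $\xi\in\partial F(p(\tau))$.

### 2.1 Fisher Markets

A **utility** is a continuous, concave, nondecreasing function $u:\mathbb R^k_+\to\mathbb R_+$ that satisfies $u(0)=0$ and is not identically zero. A **Fisher market** has $m$ goods with supplies $s>0$, and finitely many buyers. Buyer $i$ has a budget $b_i>0$ and a utility $u_i$ on an ordered list of the goods. She ignores all other goods. We write $B=\sum_i b_i$. A **single-good buyer** has one good on her list and utility $u(x)=x$.

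The **indirect utility** and **expenditure** functions of $u$ are

$$
v(p,t)=\sup\{u(x):x\ge0,\ p\cdot x\le t\},\qquad c(p,w)=\inf\{p\cdot x:x\ge0,\ u(x)\ge w\}.
$$

The function $c(p,\cdot)$ is convex and nondecreasing, and vanishes at $0$. For $p>0$, both optima are attained whenever they are finite, and $v(p,t)\ge w$ if and only if $c(p,w)\le t$. We often use that $u(\lambda x)\ge\lambda u(x)$ for $\lambda\in[0,1]$.

**Definition 1.** Prices $p\ge0$ and bundles $x_i\ge0$ form a **$\rho$-equilibrium** if $\sum_i x_i=s$ and every buyer $i$ has $p\cdot x_i\le b_i$ and $u_i(x_i)\ge\rho\, v_i(p,b_i)$. We then say that $p$ **supports** a $\rho$-equilibrium.

### 2.2 Separable Formulations

We allow each buyer to play an arbitrary subgame against the leader, and record only its value.

**Definition 2.** A **separable formulation** consists of a price set, either $\mathbb R^m_+$ or $\Delta$, and a rule that assigns to each utility $u$ on $\mathbb R^k_+$ and each budget $b$ a locally Lipschitz function $\Phi_{u,b}:\mathbb R^k_{++}\to\mathbb R$. For single-good buyers, we require $\Phi_{u,b}(p)=-b\log p+\text{const}$. The leader's value function is

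$$V(p)=p\cdot s+\sum_i\Phi_i(p),$$

where $\Phi_i$ is $\Phi_{u_i,b_i}$ evaluated at the prices of buyer $i$'s goods. The formulation is **convex** if every $\Phi_{u,b}$ is convex.

Games (1) and (2) are separable formulations. So is the Eisenberg–Gale dual, whose price set is $\mathbb R^m_+$. If supplies are normalized to one, our requirement that the rule ignore supplies says that it does not depend on the units in which goods are measured.

A vector $p>0$ in the price set is **stationary** if there are $d_i\in-\partial\Phi_i(p)$ whose sum equals $s$ (for the price set $\mathbb R^m_+$) or a multiple of $s$ (for the price set $\Delta$). In a convex formulation, these are exactly the positive minimizers of $V$, i.e., the positive Stackelberg equilibrium prices.

**Definition 3.** A separable formulation is **$\rho$-accurate** on a class $\mathcal U$, where $\rho\in(0,1]$, if every stationary price vector supports a $\rho$-equilibrium in every market whose utilities lie in $\mathcal U$.

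## 3 A Convex-Concave Game for Concave Utilities

In game (2), the follower chooses bounded measurable plans $x_i:(0,b_i]\to\mathbb R^m_+$. This action space is infinite-dimensional, but the objective is concave in the plans and the constraints are linear in them. We will see that a buyer $(u,b)$ contributes

$$\Phi(p)=\int_0^b\log v(p,t)\,dt \tag{3}$$

to the value function. Proofs for this section and the next are given in Appendices A and B.

For a utility $u$ and prices $q>0$, define

$$A_q(\omega)=c\big(q,\ \omega\, v(q,1)\big)\quad(0\le\omega\le1),\qquad I_q=\int_0^1A_q(\omega)\,\frac{d\omega}{\omega}.$$

Thus $A_q(\omega)$ is the cost of an $\omega$ fraction of the optimal utility at budget $1$. It is convex in $\omega$ and at most $\omega$, so $I_q\le1$.

**Definition 4.** The **index** of $u$ is $R(u)=\inf_{q>0}\ v(q,I_q)/v(q,1)$.

Equivalently, for $\rho\in[0,1]$,

$$\rho\le R(u)\iff A_q(\rho)\le I_q\ \text{ for all }q>0. \tag{4}$$

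**Theorem 1.** *In every Fisher market, the value function of game (2) is $V(p)=p\cdot s+\sum_i\Phi_i(p)$, with $\Phi_i$ given by (3). It is convex and attains its minimum on $\Delta$. For every minimizer $p$, there are bundles with*

$$\sum_i x_i=s,\qquad p\cdot x_i=b_i,\qquad u_i(x_i)\ge R(u_i)\,v_i(p,b_i)\quad\text{for all }i.$$

To evaluate the index, let $\mathcal U_\eta$, for $\eta\in[0,1]$, be the class of utilities with **returns to scale at least $1-\eta$**:

$$u(\lambda x)\ge\lambda^{1-\eta}u(x)\qquad\text{for all }x\ge0,\ \lambda\ge1.$$

The class $\mathcal U_0$ consists of the utilities that are homogeneous of degree one, and $\mathcal U_1$ contains all utilities.

**Proposition 1.** *For every $\eta\in[0,1]$, we have $\inf_{u\in\mathcal U_\eta}R(u)=1-\eta e^{-\eta}$. The accuracy of the Eisenberg–Gale dual on $\mathcal U_\eta$ is at most $1/(1+\eta)$, which is strictly smaller when $\eta>0$.*

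In particular, homogeneous buyers receive exactly optimal bundles in Theorem 1, whoever else is in the market. The game also has a finite approximation.

**Proposition 2.** *Suppose the market data are rational and each $u_i$ is given as a sum of minima of affine functions with nonnegative coefficients. Let $N\ge5$ be an integer. One linear program, of size polynomial in $N$ and the input length, yields prices and bundles with $\sum_i x_i=s$, $p\cdot x_i\le b_i$ and $u_i(x_i)\ge(1-4/N)R(u_i)\,v_i(p,b_i)$ for all $i$.*

## 4 Lower Bounds via Price Cycles

Call a class of utilities **closed** if it contains $x\mapsto x$ and, whenever it contains $u$ and $u'$, it also contains

$$\lambda u\ \ (\lambda>0),\qquad (x,x')\mapsto u(x)+u'(x'),\qquad (x,x')\mapsto\min\{u(x),u'(x')\}.$$

Every $\mathcal U_\eta$ is closed.

**Theorem 2.** *If a separable formulation, convex or not, is $\rho$-accurate on a closed class $\mathcal U$, then $\rho\le\inf_{u\in\mathcal U}R(u)$.*

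Together with Theorem 1 and Proposition 1, this gives the exact threshold.

**Corollary 1.** *On every closed class, game (2) has the highest accuracy of any separable formulation. On $\mathcal U_\eta$, this accuracy is $1-\eta e^{-\eta}$.*

The proof of Theorem 2 has two steps. First, by varying the supplies and the other buyers, we show that a buyer's negative subgradients must be affordable and $\rho$-optimal bundles, up to one common scale factor.

Second, we construct a closed path of prices. Along most of the path, prices fall and the buyer's optimal utility grows. Her bundles must contain enough of the goods whose prices are falling, so her term rises by about $A_q(\rho)/I_q$ per unit of log-utility. The path then returns along a ray, where affordability lets her term fall by at most about one per unit of log-utility. The total change is zero, which forces $A_q(\rho)\le I_q$. This is exactly condition (4).

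The same argument applies to a simple class that is not closed. A utility is **capped linear** if it has the form $\sum_j\min\{\alpha_jx_j,h_j\}$ with $\alpha_j>0$ and $h_j\in(0,\infty]$.

**Theorem 3.** *If a separable formulation is $\rho$-accurate on capped linear utilities, then $\rho\le1-1/e$.*

Finally, a bundle $x$ is **thrifty** at prices $p$ if $p\cdot x=c(p,u(x))$. The bundles of Theorem 1 need not be thrifty.

**Theorem 4.** *Suppose that, in every market with capped linear utilities, every stationary price vector of a convex separable formulation supports a $\rho$-equilibrium with thrifty bundles. Then $\rho\le1/2$. The Eisenberg–Gale dual has this property with $\rho=1/2$ for all utilities.*

The last sentence of Theorem 4 is essentially the result of Garg, Tao and Végh (2025).

## 5 Conclusion

The Stackelberg view of Fisher markets extends to all concave utilities without losing convexity, at a cost in accuracy that we have determined exactly. On every closed class of utilities, integrating each buyer's log-utility over budgets gives an optimal separable formulation. To do better, one must leave this model, for example by letting a buyer's term depend on the rest of the market, or by adjusting prices along a field that is not a gradient.

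Two questions remain open. Our price cycles use a growing number of goods, so the threshold for a fixed number of goods is unknown. Our bounds for non-convex formulations concern stationary points, and we do not know whether their global minimizers can do better.

## References

- X. Chen and S.-H. Teng. Spending is not easier than trading: On the computational equivalence of Fisher and Arrow–Debreu equilibria. *ISAAC*, 2009.
- Y. K. Cheung, R. Cole, and N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*, 2013.
- J. S. Chipman and J. C. Moore. The scope of consumer's surplus arguments. In *Evolution, Welfare, and Time in Economics*, 1976.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.
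- E. Eisenberg. Aggregation of utility functions. *Management Science*, 1961.
- E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 1959.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.
- J. Garg, Y. Tao, and L. A. Végh. Approximating competitive equilibrium by Nash welfare. *SODA*, 2025. arXiv:2402.09994.
- D. Goktas and A. Greenwald. Convex-concave min-max Stackelberg games. *NeurIPS*, 2021. arXiv:2110.05192.
- D. Goktas, J. Zhao, and A. Greenwald. Tâtonnement in homothetic Fisher markets. *EC*, 2023. arXiv:2306.04890.
- W. Hildenbrand. On the "law of demand". *Econometrica*, 1983.
- Z. Liu, Y. Tao, and Y. Yan. Settling the complexity of Hylland–Zeckhauser equilibria. arXiv:2606.06317, 2026.
- T. Nguyen. What makes a market large? arXiv:2612.06241, 2026.
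- P. A. Samuelson. Constancy of the marginal utility of income. In *Studies in Mathematical Economics and Econometrics*, 1942.
- V. V. Vazirani and M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. *Journal of the ACM*, 2011.

## Appendix A: Proofs for Section 3

**Lemma 1.** *Let $\bar w>0$ be a value attained by $u$. If $x\ge0$ satisfies $q\cdot x\ge\int_0^{\bar w}c(q,w)\,dw/w$ for all $q>0$, then $u(x)\ge R(u)\bar w$.*

*Proof.* Let $\rho=R(u)$ and suppose that $u(x)<\rho\bar w$. The set $\{y\ge0:u(y)\ge\rho\bar w\}$ is nonempty, closed, convex and upward closed. Strict separation gives $q\ge0$ with $q\cdot x<c(q,\rho\bar w)$. After adding a small multiple of $\mathbf 1$, we may assume $q>0$.

Scale $q$ so that $c(q,\bar w)=1$. Then $v(q,1)=\bar w$, because an affordable bundle of higher utility could be scaled down to reach $\bar w$ at cost less than $1$. By the hypothesis and (4),

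$$q\cdot x\ge I_q\ge A_q(\rho)=c(q,\rho\bar w),$$

which is a contradiction. ∎

**Lemma 2.** *Let $\Phi$ be given by (3). For every $q>0$, there is a bundle $d=d(q)\ge0$ such that*

1. $q\cdot d\le b$;
2. $u(d)\ge R(u)\,v(q,b)$;
3. $\Phi(p)\ge\Phi(q)-d\cdot(p-q)$ *for all* $p\ge0$.

*Proof.* For $0<t\le b$ we have $v(p,t)\ge(t/b)v(p,b)>0$. Hence $\Phi(p)\in(-\infty,\infty]$, and $\Phi(p)$ is finite for $p>0$.

Let $\bar w=v(q,b)$. For $w\in(0,\bar w)$, let $y(w)$ be a cheapest bundle at prices $q$ with utility at least $w$. The sets of cheapest bundles are nonempty and compact, and have a closed graph over $(0,\bar w)$, so $y$ can be chosen measurable. Define

$$d=\int_0^{\bar w}y(w)\,\frac{dw}{w}.$$

Since $q\cdot y(w)=c(q,w)\le bw/\bar w$, the integral converges and claim 1 holds. Since $q'\cdot y(w)\ge c(q',w)$ for every $q'>0$, Lemma 1 gives claim 2.

For claim 3, let $[\,\cdot\,]$ denote an indicator. For $t\in(0,b]$,

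$$
\begin{aligned}
\log v(p,t)-\log v(q,t)&=\int_0^\infty\big([w\le v(p,t)]-[w\le v(q,t)]\big)\frac{dw}{w}\\
&\ge\int_0^{\bar w}\big([p\cdot y(w)\le t]-[q\cdot y(w)\le t]\big)\frac{dw}{w}.
\end{aligned}
$$

Indeed, the first integrand is nonnegative for $w>\bar w$. For $w<\bar w$, the condition $p\cdot y(w)\le t$ implies $w\le v(p,t)$, while $q\cdot y(w)\le t$ is equivalent to $w\le v(q,t)$.

Now integrate over $t\in(0,b]$. Fubini's theorem applies because the double integral of the absolute value is at most $\int_0^{\bar w}|(p-q)\cdot y(w)|\,dw/w<\infty$. Since $q\cdot y(w)\le b$, we obtain

$$\Phi(p)-\Phi(q)\ge\int_0^{\bar w}\Big(\big(b-p\cdot y(w)\big)^+-\big(b-q\cdot y(w)\big)\Big)\frac{dw}{w}\ge(q-p)\cdot d.\qquad∎$$

### Proof of Theorem 1

*The value function.* For $p\ge0$ and $t>0$,

$$v(p+\tau\mathbf 1,t)\uparrow v(p,t)\quad\text{as }\tau\downarrow0. \tag{5}$$

To see this, note that if $p\cdot x\le t$ and $\lambda<1$, then $\lambda x$ costs at most $t$ at prices $p+\tau\mathbf 1$ for all small $\tau$. By monotone convergence, $\Phi(p)=\sup_{\tau>0}\Phi(p+\tau\mathbf 1)$.

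No feasible plan earns more than $\Phi(p)$. For $p>0$, a measurable selection of optimal bundles earns exactly $\Phi(p)$. For general $p\ge0$, the plans that are optimal at $p+\tau\mathbf 1$ are feasible, so the follower's supremum is again $\Phi(p)$.

By Lemma 2, $\Phi$ has a subgradient at every positive price vector. It is therefore convex and continuous on positive prices. As a supremum of the functions $\Phi(\cdot+\tau\mathbf 1)$, it is convex and lower semicontinuous on $\mathbb R^m_+$. Thus $V$ is convex and attains a finite minimum on the compact set $\Delta$.

*The allocation.* Let $p$ be a minimizer, and define the closed convex sets

$$K_i=\{x\ge0:\ p\cdot x\le b_i,\ u_i(x)\ge R(u_i)v_i(p,b_i)\}.$$

We claim that for every positive $q\in\Delta$, there are $x_i\in K_i$ with $q\cdot\sum_i x_i\le B$.

For $\tau\in(0,1)$, let $p_\tau=(1-\tau)p+\tau q$ and $D_\tau=\sum_i d_i(p_\tau)$. The term $p\cdot s$ is constant on $\Delta$, so minimality and Lemma 2 give

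$$V(p_\tau)\ge V(p)\ge V(p_\tau)-D_\tau\cdot(p-p_\tau).$$

Hence $D_\tau\cdot(p-q)\ge0$, and so $q\cdot D_\tau\le p_\tau\cdot D_\tau\le B$. Because $q>0$, the bundles $d_i(p_\tau)$ are bounded. Let $x_i$ be their limits along a common sequence $\tau\downarrow0$. Then $p\cdot x_i\le b_i$ and $q\cdot\sum_i x_i\le B$. Since $p_\tau\le p+\tau\|q\|_\infty\mathbf 1$, Lemma 2 and (5) give $u_i(x_i)\ge R(u_i)v_i(p,b_i)$. This proves the claim.

The set $K=\sum_iK_i+\mathbb R^m_+$ is nonempty and convex. It is closed because it is a sum of closed subsets of $\mathbb R^m_+$. If $s\notin K$, some $q\ge0$ satisfies $q\cdot s<\inf_{x\in K}q\cdot x$. We may perturb $q$ to be positive and scale it into $\Delta$, which contradicts the claim.

Thus there are $x_i\in K_i$ with $\sum_i x_i\le s$. The leftover bundle $s-\sum_i x_i$ costs $\sum_i(b_i-p\cdot x_i)$. Divide it among the buyers in proportion to their unspent budgets, or arbitrarily if these are all zero. This clears the market and exhausts every budget without lowering any utility. ∎

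### Proof of Proposition 1

Write $\theta=1-\eta$ and $z=e^{-\eta}$. Fix $u\in\mathcal U_\eta$ and $q>0$.

Suppose $\theta>0$ and $0<\omega\le z$. Multiplying a bundle by $(z/\omega)^{1/\theta}$ multiplies its utility by at least $z/\omega$. Hence $A_q(\omega)\ge(\omega/z)^{1/\theta}A_q(z)$, and so

$$\int_0^zA_q(\omega)\frac{d\omega}{\omega}\ge\theta A_q(z).$$

This inequality also holds when $\theta=0$.

Consider the measure with an atom of mass $\theta$ at $z$ and density $1/\omega$ on $[z,1]$. It has total mass $\theta+\eta=1$ and mean $\theta z+1-z=1-\eta z$. By Jensen's inequality,

$$I_q\ \ge\ \theta A_q(z)+\int_z^1A_q(\omega)\frac{d\omega}{\omega}\ \ge\ A_q(1-\eta z). \tag{6}$$

By (4), $R(u)\ge1-\eta z$.

For tightness, let $\eta<1$ and consider the one-good utility

$$
\varphi(x)=\begin{cases}z\,\big(x/(\theta z)\big)^{\theta},&x\le\theta z,\\ x+\eta z,&x\ge\theta z.\end{cases}
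$$

It is concave and satisfies $x\varphi'(x)\ge\theta\varphi(x)$ for $x>0$, so $\varphi\in\mathcal U_\eta$. At the price $q=1/(1-\eta z)$, we have $v(q,1)=1$ and $A_q=q\varphi^{-1}$. This function is proportional to $\omega^{1/\theta}$ on $[0,z]$ and affine on $[z,1]$. Both inequalities in (6) are therefore equalities, and $R(\varphi)=1-\eta z$.

Next, consider a market with the single buyer $(\varphi,1)$ and supply $\theta z$. The Eisenberg–Gale price is $\varphi'(\theta z)/\varphi(\theta z)=1/z$. The buyer receives utility $z$ but could afford $\varphi(z)=(1+\eta)z$.

Both conclusions extend to $\eta=1$ by taking limits, since $\mathcal U_\eta\subseteq\mathcal U_1$. Finally, $1/(1+\eta)<1-\eta e^{-\eta}$ for $\eta>0$ because $e^\eta>1+\eta$. ∎

### Proof of Proposition 2

Let $r=N/(N-1)$. Define utility levels

$$w_{ik}=r^k\,\frac{b_iu_i(s)}{2N^2B},\qquad k=0,\dots,T_i,$$

where $T_i$ is the first index with $w_{iT_i}\ge4u_i(s)$. Then $T_i=O(N\log(NB/b_i))$. Consider the program

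$$
\max\ \sum_{i,k}b_i\mu_{ik}\quad\text{s.t.}\quad \sum_{i,k}y_{ik}\le s,\quad y_{ik}\ge0,\quad 0\le\mu_{ik}\le\tfrac1N,\quad \mu_{ik}\,u_i(y_{ik}/\mu_{ik})\ge\mu_{ik}w_{ik}.
$$

The left side of the last constraint is a sum of minima of linear functions of $(y_{ik},\mu_{ik})$, and we use this expression at $\mu_{ik}=0$ too. With auxiliary variables, this is a feasible and bounded linear program of polynomial size.

Take an optimal solution and optimal multipliers $p\ge0$ for the supply constraints, and set $x_i=\sum_ky_{ik}$. By duality, each pair $(y_{ik},\mu_{ik})$ maximizes $b_i\mu-p\cdot y$ subject to its own constraints. We now fix a buyer and drop the subscript $i$.

*Budget.* We have $p\cdot y_k=\mu_kc(p,w_k)$ if $\mu_k>0$, and $p\cdot y_k=0$ otherwise. If $k'$ is the largest index with $\mu_{k'}>0$, then $c(p,w_{k'})\le b$. Hence $c(p,w_k)\le br^{k-k'}$ for $k\le k'$, and

$$p\cdot x\le\frac bN\sum_{j\ge0}r^{-j}=b.$$

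Summing over buyers and using complementary slackness gives $p\cdot s\le B$. The buyer can therefore afford $(b/B)s$, so $v:=v(p,b)\ge(b/B)u(s)=2N^2w_0$.

*Utility.* Let $\ell\le T$ be the largest index with $w_\ell<v$. Then $w_\ell\ge\min\{v/r,w_T\}\ge N^2w_0$. For $k\le\ell$ we have $c(p,w_k)<b$, which forces $\mu_k=1/N$. Thus $q\cdot x\ge\frac1N\sum_{k\le\ell}c(q,w_k)$ for every $q>0$.

Using $\log r\le1/(N-1)$ and $c(q,w_0)\le c(q,w_\ell)/N^2$, we get

$$\int_0^{w_\ell}c(q,w)\frac{dw}w\ \le\ c(q,w_0)+\log r\sum_{k=1}^{\ell}c(q,w_k)\ \le\ \Big(1+\frac3N\Big)\,q\cdot x.$$

Lemma 1, applied to $(1+3/N)x$, and concavity give $u(x)\ge R(u)w_\ell/(1+3/N)$.

If $\ell=T$, this lower bound would exceed $u(s)$ because $R(u)\ge1-1/e$. That is impossible since $x\le s$. So $\ell<T$ and $w_\ell\ge v/r$, which gives $u(x)\ge(1-4/N)R(u)v$. Unsold goods have price zero and can be given to any buyer. ∎

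## Appendix B: Proofs for Section 4

Let $U$ be a utility on $\mathbb R^k_+$ with indirect utility $v_U$. Call a locally Lipschitz function $F:\mathbb R^k_{++}\to\mathbb R$ a **$\rho$-potential** for $U$ if every $p>0$ and every $x\in-\partial F(p)$ satisfy

$$x\ge0,\qquad p\cdot x\le1,\qquad U(x)\ge\rho\,v_U(p,1).$$

**Lemma 3.** *Suppose a separable formulation is $\rho$-accurate on a class containing $U$ and $x\mapsto x$. Then $\Phi_{U,1}/\sigma$ is a $\rho$-potential for $U$, for some $\sigma\ge1$. If the price set is $\mathbb R^m_+$, we may take $\sigma=1$.*

*Proof.* Write $\Phi=\Phi_{U,1}$. Fix $p>0$, $d\in-\partial\Phi(p)$ and $\delta>0$. Form a *block* of $k$ goods priced at $p$. It contains one buyer $(U,1)$ and, for each good $j$, a single-good buyer with budget $p_j(d_j^-+\delta)$. Choosing $d$ for the first buyer, the negative subgradients in the block sum to $d^++\delta\mathbf 1>0$.

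Suppose that this block is part of a market whose price vector is stationary, and that its supplies are $(d^++\delta\mathbf 1)/\gamma$ for some $\gamma>0$. No buyer can receive more than the supply, so accuracy implies

$$\frac{d_j^++\delta}{\gamma}\ge\rho\,(d_j^-+\delta)\ \text{ for all }j,\qquad U\Big(\frac{d^++\delta\mathbf 1}{\gamma}\Big)\ge\rho\,v_U(p,1). \tag{7}$$

*Price set $\mathbb R^m_+$.* Take the block alone, with $\gamma=1$. Then $p$ is stationary. Letting $\delta\downarrow0$ in (7) gives $d\ge0$ and $U(d)\ge\rho\,v_U(p,1)$. Every $\rho$-equilibrium satisfies $p\cdot s\le B$, which here reads $p\cdot d\le1$.

*Price set $\Delta$.* We add a second block on new goods, with its own positive prices. Let $\bar p$ be the combined price vector, and let $D>0$ be the sum of the chosen negative subgradients of all buyers. Set $\gamma=\bar p\cdot D/B$ and $s=D/\gamma$. Then $\bar p$ lies in $\Delta$ and is stationary, so (7) holds.

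First, let the second block consist of one good of price $1$ and one single-good buyer with budget $n$. As $n\to\infty$, we have $\gamma\to1$. Letting $\delta\downarrow0$ afterwards gives $d\ge0$ and $U(d)\ge\rho\,v_U(p,1)$. This holds for every choice of $p$ and $d$.

Next, take any $p'>0$ and $d'\in-\partial\Phi(p')$ with $p'\cdot d'>1$. We already know that $d'\ge0$. Let the second block have $k$ goods priced at $p'$, with $n$ copies of the buyer $(U,1)$ and, for each good $j$, a single-good buyer with budget $p'_j$. Their negative subgradients sum to $nd'+\mathbf 1>0$. Now $\gamma\to p'\cdot d'$ as $n\to\infty$, so (7) gives

$$U\big(d/(p'\cdot d')\big)\ge\rho\,v_U(p,1).$$

Let $\sigma$ be the larger of $1$ and $\sup\{p'\cdot d':p'>0,\ d'\in-\partial\Phi(p')\}$. If $\sigma=\infty$, then $0=U(0)\ge\rho\,v_U(p,1)>0$, which is impossible. Hence $\sigma$ is finite. By continuity $U(d/\sigma)\ge\rho\,v_U(p,1)$, and by definition $p\cdot d/\sigma\le1$. ∎

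**Lemma 4 (Price cycle).** *Let $\rho\in(0,1]$ and $g\ge1$. Let $A:[0,1]\to[0,1]$ be nondecreasing, with $I=\int_0^1A(\omega)\,d\omega/\omega<\infty$. For an integer $L\ge2$, write $M=L^2$ and $w_l=e^{l/L}$.*

*Suppose that for every $L$ there are a utility $U$ that has a $\rho$-potential, vectors $a^0,\dots,a^M\ge0$ with $a:=\sum_la^l>0$, and bundles $y^1,\dots,y^M$, such that:*

1. $U(y^j)\ge w_j$ *for all* $j$;
2. $a^l\cdot y^j\le A(w_j/w_l)$ *for* $l\ge j$, *and* $a^l\cdot y^j\le g\,w_M$ *for all* $l$ *and* $j$;
3. *for* $l\ge1$ *and* $x\ge0$, *if* $U(x)\ge\rho w_l$ *then* $a^l\cdot x\ge A(\rho)$.

*Then $A(\rho)\le I$.*

*Proof.* Fix $L$, and let $F$ be a $\rho$-potential for $U$. Define

$$\kappa=\frac{1-1/L}{1+LI},\qquad\delta=\frac1{L(M+1)g\,w_M},\qquad p^j=\delta a+\kappa\sum_{l=j}^Ma^l\quad(0\le j\le M+1).$$

These price vectors are positive and nonincreasing in $j$. The first and last lie on the same ray: $p^0=(\delta+\kappa)a$ and $p^{M+1}=\delta a$.

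*Lowering prices.* Since $A$ is nondecreasing,

$$\sum_{n\ge0}A(e^{-n/L})\le1+L\int_0^\infty A(e^{-\tau})\,d\tau=1+LI.$$

Condition 2 therefore gives $p^j\cdot y^j\le1/L+\kappa(1+LI)=1$ for $1\le j\le M$. Hence $y^j$ is affordable at every $p$ on the segment from $p^j$ to $p^{j+1}$, and $v_U(p,1)\ge w_j$ there by condition 1.

By condition 3, every $x\in-\partial F(p)$ on this segment has $a^j\cdot x\ge A(\rho)$. The segment has displacement $-\kappa a^j$, so the chain rule gives

$$F(p^{j+1})-F(p^j)\ge\kappa A(\rho).$$

Also $F(p^1)\ge F(p^0)$, because all negative subgradients are nonnegative. Summing,

$$F(p^{M+1})-F(p^0)\ge M\kappa A(\rho). \tag{8}$$

*Returning along the ray.* Along $p(\tau)=e^\tau\delta a$, the derivative of $F$ is almost everywhere of the form $-p(\tau)\cdot x$ with $x\in-\partial F(p(\tau))$. It is therefore at least $-1$. Since $\delta+\kappa\le1$ and $\log w_M=L$,

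$$F(p^{M+1})-F(p^0)\le\log\frac{\delta+\kappa}{\delta}\le L+\log\big(L(M+1)g\big). \tag{9}$$

Combining (8) and (9) yields

$$\Big(1-\frac1L\Big)A(\rho)\le\Big(I+\frac1L\Big)\Big(1+\frac{\log(L(L^2+1)g)}{L}\Big).$$

Let $L\to\infty$. ∎

### Proof of Theorem 2

A $\rho$-accurate formulation is accurate for every smaller value of $\rho$, so it suffices to treat $\rho<1$. Fix $u\in\mathcal U$ and $q>0$. By (4), we must show that $A_q(\rho)\le I_q$.

Rescale $u$ so that $v(q,1)=1$. This leaves $A:=A_q$ unchanged and gives $A(\omega)=c(q,\omega)$. Put $g=1/(1-\rho)$. Since $A$ is convex with values in $[0,1]$, its slope on $[0,\rho]$ is at most $g$.

Given $L$, take $M=L^2$ disjoint groups of goods. Group $l$ consists of a copy of the goods of $u$, with quantities $x^l$, and one extra good, with quantity $\xi_l$. Define

$$U(x)=\min_{1\le l\le M}\big\{w_l\,u(x^l)+\xi_l\big\}.$$

Then $U\in\mathcal U$ because $\mathcal U$ is closed, and $U$ has a $\rho$-potential by Lemma 3.

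Let $a^0=0$. For $l\ge1$, define $a^l$ by

$$a^l\cdot x=q\cdot x^l+g\,\xi_l/w_l.$$

The sum of these vectors is positive. Define the bundle $y^j$ group by group:

- For $l\ge j$, let $\xi_l=0$ and let $x^l$ be a cheapest bundle at prices $q$ with $u(x^l)\ge w_j/w_l$. Then $a^l\cdot y^j=A(w_j/w_l)\le1\le gw_M$.
- For $l<j$, let $x^l=0$ and $\xi_l=w_j$. Then $a^l\cdot y^j=gw_j/w_l\le gw_M$.

In both cases the $l$th term of the minimum is at least $w_j$. So conditions 1 and 2 of Lemma 4 hold.

For condition 3, suppose $U(x)\ge\rho w_l$, and let $\omega=\min\{u(x^l),\rho\}$. Then $q\cdot x^l\ge A(\omega)$ and $\xi_l/w_l\ge\rho-\omega$. Hence

$$a^l\cdot x\ge A(\omega)+g(\rho-\omega)\ge A(\rho).$$

Lemma 4 now gives $A_q(\rho)\le I_q$. ∎

### Proof of Theorem 3

We apply Lemma 4 with $g=1$ and $A(\omega)=(\omega-1/e)^+$, for which $I=1-2/e$.

Given $L$, index the goods by $k=1-L,\dots,M$, and let $w_k=e^{k/L}$ for all these indices. Set $h_{1-L}=w_{1-L}$, and $h_k=w_k-w_{k-1}$ for the other goods. The caps of the goods up to $j$ then sum to $w_j$. The utility

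$$U(x)=\sum_k\min\{x_k,h_k\}$$

is capped linear, so it has a $\rho$-potential by Lemma 3.

Let $y^j$ contain $h_k$ units of each good $k\le j$, and nothing else. Let $a^0=\mathbf 1$. For $l\ge1$, let $a^l$ equal $1/w_l$ on the goods $k>l-L$ and zero on the others. Then $U(y^j)=a^0\cdot y^j=w_j$. Since $w_{l-L}=w_l/e$, for $l\ge1$ we also have

$$a^l\cdot y^j=\Big(\frac{w_j}{w_l}-\frac1e\Big)^+,\qquad U(x)\le\frac{w_l}{e}+w_l\,a^l\cdot x\quad\text{for all }x\ge0.$$

These relations imply conditions 1–3. Hence $\rho-1/e\le1-2/e$. ∎

### Proof of Theorem 4

*The Eisenberg–Gale dual.* For $p>0$, the negative subgradients of $\Phi(p)=\max_x\{b\log u(x)-p\cdot x\}$ are exactly the maximizers $x$, and these are thrifty. Optimality along the segment from $x$ to any $y\ge0$, together with concavity of $u$, gives

$$b\,\frac{u(y)-u(x)}{u(x)}\le p\cdot(y-x).$$

Taking $y=0$ shows that $p\cdot x\le b$. Taking $y$ to be an optimal affordable bundle shows that $v(p,b)\le2u(x)$. At stationary prices, such maximizers sum to $s$, so they form a thrifty $1/2$-equilibrium.

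*Lower bound for the price set $\Delta$.* Here $p\cdot s=B$, so market clearing forces every buyer to spend her whole budget. A thrifty bundle that costs the whole budget is optimal, because a better affordable bundle could be scaled down to give the same utility more cheaply. The formulation would thus be $1$-accurate on capped linear utilities, contrary to Theorem 3.

*Lower bound for the price set $\mathbb R^m_+$.* Suppose $\rho>1/2$. We may assume $\rho<1$. Let $U(x)=\min\{x_1,1\}+x_2$ and $\Phi=\Phi_{U,1}$. By Lemma 3, $\Phi$ is a $\rho$-potential for $U$. When $0<p_1<p_2$, the thrifty bundles form the closed set

$$S=\{(t,0):0\le t\le1\}\cup\{(1,t):t\ge0\}.$$

Take such a $p$ and any $d\in-\partial\Phi(p)$. In the one-block market from the proof of Lemma 3, the supply is $d+\delta\mathbf 1$ and the single-good buyers have total budget $\delta\,p\cdot\mathbf 1$. The thrifty bundle of the buyer $(U,1)$ therefore tends to $d$ as $\delta\downarrow0$. Hence $d\in S$.

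It follows that, in this price region, every subgradient of the convex function $G(p)=\Phi(p)+p_1$ has the form $(\alpha,0)$ or $(0,-\beta)$ with $\alpha,\beta\ge0$. In particular, $G$ is nondecreasing in $p_1$ and nonincreasing in $p_2$.

Choose $1<q_1<q_2<\rho/(1-\rho)$, and choose $\varepsilon\in(0,1)$ with $\rho\,(1+(1-\varepsilon)/q_2)>1$. Consider the rectangle $[\varepsilon,1]\times[q_1,q_2]$.

- On the edge $p_1=\varepsilon$, every $d\in-\partial\Phi(p)$ has $U(d)>1$, so $d_2>0$. Thus $h(p_2):=G(\varepsilon,p_2)$ is strictly decreasing.
- On the edge $p_1=1$, every affordable $d\in S$ has $d_2=0$. Thus $G(1,\cdot)$ is constant.

Let $f(p_1):=G(p_1,q_2)$. By monotonicity, $G(p)\ge\max\{f(p_1),h(p_2)\}$ on the rectangle. Fix $\bar p_2\in(q_1,q_2)$. Then

$$f(\varepsilon)=h(q_2)<h(\bar p_2)<h(q_1)\le G(1,q_1)=f(1),$$

so $f(\bar p_1)=h(\bar p_2)$ for some $\bar p_1\in(\varepsilon,1)$.

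Take any subgradient of $G$ at $\bar p$. If its first coordinate vanishes, then $h(\bar p_2)\ge G(\bar p)$. If its second coordinate vanishes, then $f(\bar p_1)\ge G(\bar p)$. In either case $G(\bar p)=f(\bar p_1)=h(\bar p_2)$.

The convex function $f$ has a subgradient $\alpha>0$ at $\bar p_1$, because $f(\varepsilon)<f(\bar p_1)$. Likewise, $h$ has a subgradient $-\beta<0$ at $\bar p_2$. Both $f$ and $h$ lie below $G$ and touch it at the interior point $\bar p$, so $(\alpha,0)$ and $(0,-\beta)$ belong to $\partial G(\bar p)$. Their midpoint is then a subgradient with two nonzero coordinates, which is a contradiction. ∎
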